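# Strategic Experimentation: Who Should Run the Last Leg?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how identical players should divide the cost of experimenting with Poisson bandits when the first success is fully revealing. Attention is confined to *simple* equilibria: Markov perfect equilibria in pure strategies with finitely many switches. With two players, equal sharing is known to be best. We show that equal sharing is Pareto dominated in every larger group. With three players, the best simple equilibrium is unique up to relabelling and has one player run the last leg alone. For any fixed number of players above two, one player's share of the cost in a best simple equilibrium tends to one as the discount rate vanishes. For a fixed discount rate and a growing number of players, equal sharing becomes asymptotically worst among simple equilibria, and the distribution of costs in the best ones converges. In the limit, one player bears more than half of the total, and the $j$th largest burden is asymptotically proportional to $j^{-3}$.

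JEL Classification: C73, D83, H41.

Keywords: strategic experimentation, two-armed bandit, Markov perfect equilibrium, free-riding, inequality, majorisation.

## Introduction

Several fishing crews can work a familiar ground or try a new one that may be barren. A single catch on the new ground would settle the matter for all of them. As fruitless trips accumulate, crews return to the old ground, until only one boat at a time makes the last and least promising trips. Should the crews take turns at these? Fairness says that they should, and for two crews efficiency says the same. We ask whether this agreement survives in larger groups.

Our setting is the game of Cripps, Keller and Rady (2002), a Poisson counterpart of the model of Bolton and Harris (1999), in the case where one success reveals the risky arm to be good. Their Section 6 characterises the two-player equilibria in pure Markov strategies with finitely many switches, now called *simple* equilibria. All of these generate the same amount of information, but at different speeds. The slowest leaves one player to run the last leg alone, and aggregate payoffs rise as that leg is shared more evenly. The authors state that their results extend to more players, and the link between equity and efficiency is among the headline findings of Keller, Rady and Cripps (2005).

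We show that this link is special to two players. All our comparisons are within the class of simple equilibria, and "best" refers to aggregate payoffs at a prior at which the risky arm is myopically optimal.

With three or more players, equal sharing of each stage of the game is Pareto dominated. With exactly three, we find the best equilibrium for all parameter values. All three experiment at first; then one rests while the other two continue; finally they stop for good and he finishes alone. For any fixed number of patient players, we obtain an asymptotic formula for welfare in terms of the ordered cost shares. It gives the known ranking for two players. For three or more, it implies that the best equilibrium puts almost the whole cost on one of them.

Our main result concerns large groups with a fixed discount rate. Consider the rule that always gives the work to the worst-off players who are prepared to do it. With two players, it produces the worst equilibrium. As the group grows, the distribution of costs in *every* best equilibrium converges to the one that this rule generates. One player, the scapegoat, then bears more than all the others together, and the remaining burdens follow an inverse cube law in the tail. Equal sharing, meanwhile, captures a vanishing fraction of the gap between the worst equilibrium and the best.

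The intuition is that $L$ players can be kept experimenting only while $L$ players have enough at stake in the future of the game. The drop from $L$ to $L-1$ experimenters is thus governed by the $L$th highest continuation payoff. With two players, this is the payoff of the worse-off one, so equality helps. With $N$ players, a cost that is spread over everybody hastens all $N-1$ drops. A cost that falls on one player directly hastens only the drop from $N$ to $N-1$, which is the one that slows learning least.

The equilibrium conditions, the backward construction of equilibria and the ranking of equilibria by their speed are due to the two papers just cited. Our scapegoat rule is an $N$-player version of their most inequitable equilibrium. What is new is its asymptotic optimality, and we know of no earlier determination of the best simple equilibrium for any $N\ge3$. For inconclusive news, Keller and Rady (2010) find that rewarding the last experimenter extends experimentation but may lower its intensity at optimistic beliefs, which suggests that no equilibrium is best at all beliefs. Our three-player problem has a related trade-off, but it is always resolved in the same direction. Das, Klein and Schmid (2020) study players of unequal ability. Hörner, Klein and Rady (2022) drop the Markov restriction and show that, with frequent actions, symmetric play attains the best average payoff.

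That inequality can raise the voluntary supply of a public good is familiar from static models; see Bergstrom, Blume and Varian (1986) and, for welfare, Itaya, de Meza and Myles (1997). There the inequality comes from endowments, whereas here equilibrium play creates it. Baek and Farias (2021) show that a planner's optimal exploration can treat heterogeneous groups unfairly. Our players are identical, and a planner would treat them alike.

Section 1 describes the game, and Section 2 the structure of simple equilibria. Section 3 solves the three-player problem. Section 4 treats an arbitrary fixed number of players, and Section 5 large groups. Section 6 concludes. The Appendix contains the proofs for Section 5.

## 1 The Experimentation Game

There are $N\ge2$ players with discount rate $r>0$. At each instant, each uses either a safe arm $S$ or a risky arm $R$. The safe arm pays the flow $s>0$. The risky arms are all good or all bad. A bad arm pays nothing. Good arms pay lump sums $h$ at the jump times of independent Poisson processes of intensity $\lambda$, where $\lambda h>s$. Actions and outcomes are public, and $p$ is the common belief that the arms are good.

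A *simple strategy* is a left-continuous function $k_n$ of the belief, with values in $\{0,1\}$ and finitely many discontinuities; $k_n=1$ stands for $R$. The *intensity* of experimentation is $K=\sum_nk_n$. Throughout, "equilibrium" means a Markov perfect equilibrium in simple strategies. After a success, everybody plays $R$ forever.

Let $u_n$ be player $n$'s payoff in per-period terms, and put

$$\mu=\frac r\lambda,\qquad z=\frac{p(\lambda h-s)}{(1-p)s},\qquad w_n=\frac{u_n-s}{(1-p)s},\qquad \rho(z)=\frac{\mu(1-z)}{z}.$$

We use $z$ as the state. Absent a success, $dz=-K\lambda z\,dt$. The myopic cut-off is $z=1$, and the single-agent cut-off is $z_1=\mu/(1+\mu)$. The function $\rho$ falls from 1 to 0 on $[z_1,1]$.

Where $K=0$, we have $w_n=0$. Where $K\ge1$, the payoff equations (18)–(19) of Cripps, Keller and Rady (2002) become

$$w_n'=1-\frac{\mu w_n}{Kz}-\frac{k_n\rho}{K}.\tag{1}$$

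Suppose that $K=0$ exactly for $z\le z_1$. Then

$$0<w_n\le z-z_1\quad\text{and}\quad 1-\frac{z_1}{Kz}\le w_n'\le1\qquad\text{on }]z_1,1].\tag{2}$$

Indeed, above $z_1$ equation (1) gives $w_n'>0$ whenever $w_n\le0$, so $w_n$ is positive. Hence $w_n'\le1$ and $w_n\le z-z_1$ up to $z=1$. This yields $\mu(w_n+1-z)\le\mu(1-z_1)=z_1$, and with it the lower bound on $w_n'$.

In particular, player $n$'s *stake*

$$y_n=\frac{w_n}{1-z}$$

increases strictly from 0 to $\infty$ on $[z_1,1[$. The next lemma restates the known equilibrium conditions.

**Lemma 1.1** *A profile of simple strategies is an equilibrium if and only if $K=0$ exactly for $z\le z_1$, $K=N$ for $z\ge1$, and on $]z_1,1[$*

$$y_n\ge K-1\ \text{ if }k_n=1,\qquad y_n\le K\ \text{ if }k_n=0.\tag{3}$$

PROOF: Write $K_{\neg n}=K-k_n$. With left-hand derivatives, the Bellman equation is

$$\mu w_n=\max_{k\in\{0,1\}}\{(K_{\neg n}+k)z(1-w_n')-k\mu(1-z)\}.$$

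So $R$ is optimal when $1-w_n'\ge\rho$, and $S$ when $1-w_n'\le\rho$. Where $K=0$, this requires $z\le z_1$. Where $K\ge1$, equation (1) turns it into $w_n\ge(K-1)(1-z)$ for an experimenter and $w_n\le K(1-z)$ for a free-rider. The latter fails for $z\ge1$.

Suppose that the lowest interval with $K\ge1$ began below $z_1$. Near its left end, an experimenter would have a negative payoff if $K=1$, and would violate his condition if $K\ge2$. This proves necessity. Conversely, under the stated conditions the payoffs are continuous, piecewise smooth solutions of the Bellman equations, and the usual verification argument applies. ■

From now on, every profile has $K=0$ exactly for $z\le z_1$. We build profiles upwards from $z_1$, that is, backwards in time.

Let $F$ solve (1) with $k_n=0$ and $F(z_1)=0$. It is the payoff of a fictitious observer who free-rides until the first success, and it too satisfies (2). Define

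$$E(z)=\exp\int_{z_1}^z\frac{\mu\,d\xi}{K\xi},\qquad B_n(z)=\int_{z_1}^z k_n\frac{E\rho}{K}\,d\xi .$$

Equation (1) gives

$$(EF)'=E,\qquad w_n=F-B_n/E.\tag{4}$$

We call $B_n$ the player's *cumulative cost*. His *burden* is $d_n=B_n(1)/E(1)$. This is his expected discounted opportunity cost of experimenting, in the units of $w_n$, when play starts at the myopic cut-off.

The average payoff $A=\frac1N\sum_nw_n$ solves $A'=1-\mu A/(Kz)-\rho/N$, so it depends on the intensity alone. For two profiles, subtraction and integration give

$$\tilde E(z)\,[\tilde A(z)-A(z)]=\int_{z_1}^z\frac{\mu\tilde EA}{\xi}\left(\frac1K-\frac1{\tilde K}\right)d\xi.\tag{5}$$

The same identity holds with $F$ in place of $A$.

An equilibrium is *best* if it maximises $A(1)$, and *worst* if it minimises $A(1)$. Above $z=1$, payoff differences between equilibria are proportional to $z^{-\mu/N}$. The ranking is therefore the same at every prior $z\ge1$.

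## 2 Simple Equilibria

Let $y_{(L)}$ and $w_{(L)}$ denote the $L$th highest stake and payoff at a given state.

**Lemma 2.1** *In any equilibrium, the equations $y_{(L)}(z_L)=L-1$ define thresholds $z_1<z_2<\dots<z_N<1$. The intensity is $L$ on $]z_L,z_{L+1}]$ for $L<N$, and $N$ above $z_N$.*

PROOF: Each $y_{(L)}$ increases continuously and strictly from 0 to $\infty$. Since $y_{(L)}(z_{L+1})\ge L$, the thresholds increase strictly. If $K(z)=L$, then (3) gives $y_{(L)}(z)\ge L-1$ and, for $L<N$, $y_{(L+1)}(z)\le L$. Thus $z_L\le z\le z_{L+1}$, and left-continuity settles the endpoints. ■

We call the interval on which $K=L$ *stage $L$*. Stage 1 is the last leg. Above $z_1$,

$$\frac1K=1-\sum_{L=2}^N\frac{\mathbf 1\{z>z_L\}}{L(L-1)}.\tag{6}$$

Total cost accumulates at the rate $\sum_nB_n'=E\rho$. Applied at $z_2$, the next lemma shows that the last leg accounts for more than half of it.

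**Lemma 2.2** *Under any profile, if $z<1$ and $y_n(z)\ge1$ for some $n$, then $\int_{z_1}^zE\rho>\int_z^1E\rho$.*

PROOF: By (2), $z-z_1\ge1-z$. Moreover, $(\ln E\rho)'=(\rho/K-1)/(1-z)-1/z<0$. ■

To divide costs, we use the wrap-around rule of McNaughton (1959). Take an interval with constant intensity $K$, and let $M$ be its mass under the density $E\rho/K$. Any quotas $q_n\in[0,M]$ that sum to $KM$ can be realised as the increments of the $B_n$ by laying them end to end along $K$ copies of the interval. Each player then experiments on at most two subintervals.

**Egalitarian equilibria.** An equilibrium is *egalitarian* if the cost of each stage is divided equally, so that all payoffs coincide at every threshold. To construct one, raise the intensity to $L$ when $A=(L-1)(1-z)$, and use equal quotas. Every stake runs from $L-1$ to $L$ in stage $L<N$, so (3) holds. All egalitarian equilibria have the same thresholds $\bar z_L$ and the same average payoff $\bar A$. For $N=2$ they minimise $z_2$, and so they are best.

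**The scapegoat equilibrium.** Given the stakes at some state, let $K$ be the largest $L$ with $y_{(L)}\ge L-1$. Call player $n$

- *eager* if $y_n\ge K$;
- *willing* if $K-1\le y_n<K$;
- *unwilling* if $y_n<K-1$.

At most $K$ players are eager, and at least $K$ are eager or willing. Assign $R$ to the eager players, and fill the remaining places with the lowest-numbered willing ones. Keep this assignment as $z$ rises, until some stake reaches one of the integers $1,\dots,N-1$, and then repeat.

Each stake passes each integer once, so there are finitely many steps, and (3) holds on each. The rule can thus complete any partial construction that satisfies (3). Started at $z_1$, it yields the *scapegoat equilibrium*.

In this equilibrium $w_1\le\dots\le w_N$ everywhere. For if $m<n$, then $B_m-B_n$ decreases only when $n$ experiments and $m$ does not. This requires $n$ to be in a higher category than $m$, in which case $B_m-B_n>0$. For $N=2$, the scapegoat equilibrium is the one that Cripps, Keller and Rady (2002) identify as the worst.

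**Lemma 2.3** *Best and worst equilibria exist.*

PROOF: Given an equilibrium, cut $]z_1,1]$ at the at most $N(N-1)$ points where some stake equals one of $1,\dots,N-1$. On each piece $K$ is constant, and a player who uses both arms there has $K-1\le y_n\le K$ throughout. Rearrange each piece by the wrap-around rule, keeping the quotas. Stakes are monotone and unchanged at the cuts, so (3) still holds, and $A$ is unchanged.

It therefore suffices to consider equilibria with a bounded number of switches. Any sequence of these has a subsequence along which the switching points converge and the list of action profiles is constant. Payoffs then converge uniformly on $[z_1,1]$, and the weak inequalities (3) survive on every interval that does not collapse. ■

## 3 The Three-Player Problem

With three players, sparing two of them the last leg lowers $z_2$, but it can raise $z_3$. The first effect always prevails.

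**Proposition 3.1 (Three players)** *Let $N=3$. There is an equilibrium, with thresholds $z_2^*$ and $z_3^*$, in which player 1 alone plays $R$ on $]z_1,z_2^*]$, players 2 and 3 alone play $R$ on $]z_2^*,z_3^*]$, and all play $R$ above $z_3^*$. It maximises the average payoff over simple equilibria at every belief, and up to relabelling it is the only best one. Player 1 bears more than half of the total burden.*

PROOF: Mark this profile by stars, and define its thresholds by $y_2^*(z_2^*)=1$ and $y_1^*(z_3^*)=2$. Lemma 2.2 shows that player 1 bears more than half of the total cost, all of that half being incurred by $z_2^*$. Hence $y_2^*=y_3^*>y_1^*$ on $]z_1,1[$, and (3) follows.

Take any equilibrium, with thresholds $z_2$ and $z_3$. Up to $\min\{z_2,z_2^*\}$ we have $w_n\le F=w_2^*$, so $z_2\ge z_2^*$. If also $z_3\ge z_3^*$, then $K\le K^*$. By (5), $A\le A^*$ everywhere, strictly so at $z=1$ unless both thresholds coincide.

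There remains the case $z_2^*\le z_2<z_3<z_3^*$. On $[z_2^*,z_3^*]$, equation (1) gives

$$\big(E^*[w_2^*-(1-z)]\big)'=E^*(2-\rho),\qquad \big(E^*[w_1^*-2(1-z)]\big)'=E^*(3-\rho).$$

Let $n$ be the worst-off player at $z_2$. The other two have payoffs of at least $1-z_2$ there, and $A(z_2)\le A^*(z_2)$ by (5). Hence

$$w_n(z_2)-w_1^*(z_2)\le2[w_2^*(z_2)-(1-z_2)].$$

On $]z_2,z_3]$ both intensities equal 2 and $k_1^*=0$, so $E^*(w_n-w_1^*)$ does not increase. Also, $w_n(z_3)\ge2(1-z_3)$. Together, these facts give

$$\int_{z_3}^{z_3^*}E^*(3-\rho)=E^*(z_3)\,[2(1-z_3)-w_1^*(z_3)]\le2\int_{z_2^*}^{z_2}E^*(2-\rho).$$

Put $I_2=\int_{z_2^*}^{z_2}E^*$ and $I_3=\int_{z_3}^{z_3^*}E^*$. As $\rho$ decreases, $(3-\rho(z_2))I_3\le2(2-\rho(z_2))I_2$. Therefore $0<I_3\le\frac43I_2$.

Next, put $e=1-z_2^*$, $\ell=z_3^*-z_2^*$ and $a=A(z_2^*)$. Then $a=A^*(z_2^*)\ge\frac23e$. By (2), $\ell/2\le w_1^*(z_3^*)=2(e-\ell)$, so $\ell\le\frac45e\le\frac65a$. Since $0\le A'\le1$, we have $a\le A\le\frac{11}5a$ on $[z_2^*,z_3^*]$. For every $z\ge z_2$, identity (5) now yields

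$$E^*(z)[A^*(z)-A(z)]\ \ge\ \frac{\mu a}{z_2}\left(\frac{I_2}2-\frac{11}{5}\cdot\frac{I_3}6\right)\ \ge\ \frac{\mu aI_2}{90z_2}\ >0.$$

Below $z_2$ we have $K\le K^*$, so $A\le A^*$ there as well.

A best equilibrium must therefore have the thresholds $z_2^*$ and $z_3^*$. Two players then have the payoff $F$ at $z_2^*$, so the third runs all of stage 1. His stake reaches 2 by $z_3^*$ only if he free-rides throughout stage 2. ■

## 4 The N-Player Problem

We first show that equal sharing can be improved upon for everybody. In the dominating equilibrium, inequality arises only late in the game, and the player who suffers it is compensated in advance.

**Proposition 4.1 (Equal sharing is dominated)** *Let $N\ge3$. There is a simple equilibrium in which every player is strictly better off than in the egalitarian equilibria, at every state $z\ge\bar z_N$.*

PROOF: Choose $z_2$ slightly below $\bar z_2$, and set $K=1$ on $]z_1,z_2]$. Then $A(z_2)<1-z_2<F(z_2)$. We can thus divide this stage so that $y_n(z_2)=1$ for all $n\ge2$, with $y_1(z_2)<1$.

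Continue with $K=2$ up to the point $z_3$ where $A=2(1-z)$. Let players 2 and 3 experiment until $y_1=1$. On the rest of the stage, use the quotas that equalise all payoffs at $z_3$. As $z_2\uparrow\bar z_2$, the first part of the stage vanishes and each quota tends to the fraction $2/N$ of the stage's mass. Since $0<2/N<1$, the quotas are feasible for $z_2$ near $\bar z_2$. From $z_3$ on, proceed as in an egalitarian equilibrium. Stakes are increasing, so (3) holds.

Let $L\ge3$, and suppose that $z_l<\bar z_l$ for $2\le l<L$. By (5), $A(\bar z_L)>\bar A(\bar z_L)$, so $z_L<\bar z_L$ too. Thus all thresholds from $z_2$ on fall, and $A>\bar A$ above $z_2$. For $z\ge\bar z_N$, each player receives the average payoff in both equilibria. ■

When players are patient, almost all of the cost arises on the last leg, and welfare takes a simple form. Order the cost shares $\sigma_j=d_j/\sum_nd_n$ so that $\sigma_1\ge\dots\ge\sigma_N$, and put

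$$\gamma_L=\frac1{L^2(L-1)}\qquad(L\ge2).$$

**Proposition 4.2 (Patient players)** *Fix $N\ge2$. There is a function $a_N(\mu)$ such that, uniformly over simple equilibria as $\mu\to0$,*

$$A(1)=a_N(\mu)-\mu^2\ln\frac1\mu\ \sum_{L=2}^N\gamma_L\,\sigma_{N+1-L}+O(\mu^2).\tag{7}$$

*In best equilibria, the shares tend to $(\frac12,\frac12)$ if $N=2$, and to $(1,0,\dots,0)$ if $N\ge3$. In worst equilibria, they tend to $(\frac1{N-1},\dots,\frac1{N-1},0)$.*

PROOF: Put $\epsilon=\mu\ln(1/\mu)$, and note that $\epsilon^2=O(\mu)$. On $[z_1,1]$ we have $E=1+O(\epsilon)$. Since $F\le z$, equation (1) gives $F=z+O(\mu)$. Moreover, $\int_{z_1}^1\rho=\epsilon+O(\mu)$ and $\int_{1/2}^1\rho=O(\mu)$. By (4),

$$w_{(L)}(z)=z-\sigma_{N+1-L}\,\epsilon+O(\mu)\qquad\text{on }[\tfrac12,1].$$

By (2), $z_2>\frac12$. Lemma 2.1 therefore gives, for $L\ge2$,

$$z_L=\frac{L-1}L+\frac{\sigma_{N+1-L}}L\,\epsilon+O(\mu).$$

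Let $a_N(\mu)=\tilde A(1)$ for the intensity $\tilde K$ that rises to $L$ at $(L-1)/L$, for $L=2,\dots,N$. As $\tilde EA/z=1+O(\epsilon)$ on $[\frac12,1]$, formula (7) follows from (5) and (6).

All stakes are below 1 on $]z_1,\frac12]$. We may thus set $K=1$ there, divide the cost at will, and complete the equilibrium by the scapegoat rule. So every vector of shares is attainable in the limit, and it remains to optimise the sum in (7) over ordered shares.

At the extreme points of this set, $m$ players share the cost equally. For $m<N$, the sum equals $(\gamma_N+\dots+\gamma_{N+1-m})/m$, which increases strictly in $m$. For $m=N$ it equals $(\gamma_2+\dots+\gamma_N)/N$, which is less than the value at $m=N-1$. If $N\ge3$, it exceeds $\gamma_N$, because $\gamma_2>2\gamma_N$. The unique maximiser is thus $m=N-1$. The unique minimiser is $m=2$ for $N=2$, and $m=1$ otherwise. ■

## 5 Large Groups

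We now fix $\mu>0$ and let $N$ grow. Egalitarian equilibria then sink to the bottom of the range of equilibrium payoffs.

**Proposition 5.1 (Equal sharing is asymptotically worst)** *There are constants $c,C>0$, depending only on $\mu$, such that for all large $N$ the best and worst simple equilibria satisfy*

$$A^{\rm best}(1)-\bar A(1)\ge\frac cN,\qquad \bar A(1)-A^{\rm worst}(1)\le\frac C{N^2}.$$

The proof is in the Appendix. Summed over the players, the loss from equal sharing stays bounded away from zero, while its advantage over the worst equilibrium vanishes.

To describe the best equilibria, we run the scapegoat rule with infinitely many players. Put $\zeta_1=z_1$. Set $K^\infty=L$ from $\zeta_L$ up to the point $\zeta_{L+1}$ at which the observer's payoff $F^\infty$ equals $L(1-z)$. On $]\zeta_L,\zeta_{L+1}]$, let the $L$ lowest-numbered players whose stakes have reached $L-1$ experiment. By (2), $\zeta_L\to1$, and $f=F^\infty(1)$ lies in $]0,1[$. Let $d_1^\infty\ge d_2^\infty\ge\dots$ be the resulting burdens. They depend on $\mu$ only.

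**Proposition 5.2 (Best equilibria in large groups)** *Fix $\mu>0$, and let $N\to\infty$.*

*(a) The average payoff $A(1)$ in the scapegoat equilibrium is within $o(N^{-4})$ of that in a best simple equilibrium.*

*(b) Take any sequence of simple equilibria with this property, for example a sequence of best ones. Order the burdens decreasingly, and put $d_j=0$ for $j>N$. Then $\sum_j|d_j-d_j^\infty|\to0$.*

*(c) The limit satisfies*

$$d_1^\infty>\sum_{j\ge2}d_j^\infty\qquad\text{and}\qquad\lim_{j\to\infty}j^3d_j^\infty=\frac{\mu f^2}3 .$$

*In particular, for all large $N$, one player bears more than half of the total burden in every best simple equilibrium.*

The proof is in the Appendix and has three parts. First, the scapegoat rule keeps most players nearly free of cost, so that only the highest thresholds matter. Second, among equilibria that do about as well, the welfare loss is determined at order $N^{-4}$ by

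$$G(d)=\sum_{j\ge1}\Big[3(j-1)d_j+\frac\kappa2d_j^2\Big],\qquad\kappa=\frac1f-1.\tag{8}$$

For a given total, the first term falls as the Gini index of the burdens rises. The second term penalises concentration, but is too weak to offset the first. Third, the scapegoat rule maximises the limiting sum of the $j$ largest burdens, for all $j$ at once. This needs proof, because loading a player in one stage can make him unwilling in the next.

The bound of one half is conservative. For $r=\lambda$ we have $\zeta_2=(2+\sqrt7)/6$ and $E^\infty\rho\le2(1-z)$, with equality on the last leg. The scapegoat's limiting share is then at least $1-4(1-\zeta_2)^2$, which exceeds 79 per cent.

## 6 Concluding Remarks

Two orders of magnitude should be kept apart. Abandoning equal sharing in a large group gains at least a constant in aggregate payoffs. The precise distribution of burdens in the best equilibrium is decided by far smaller differences. A group with some aversion to inequality need not favour a single scapegoat.

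We have not found the exact best equilibrium for a given $N\ge4$ and a given discount rate. It need not be the scapegoat equilibrium, whose optimality we prove only asymptotically. Nor do our results cover mixed strategies, infinitely many switches or inconclusive news. In the last two cases, the division of the burden can affect the amount of experimentation as well as its speed.

## Appendix

Throughout, $\mu$ is fixed, and $c$ and $C$ are positive constants that depend only on $\mu$ and may change from line to line.

### Preliminary estimates

The following bounds hold in every equilibrium, and also for the infinite group with $\zeta_L$ in place of $z_L$. On $[z_1,1]$, we have $1\le E\le C$ and $\sum_nB_n\le C$. By (2), $z_2\ge(1+z_1)/2$, and $c\le w_n\le1$ on $[(1+z_1)/2,1]$. Thus $c/L\le1-z_L\le C/L$, and so

$$\frac{E\rho}K\le\frac C{L^2}\ \text{ on }]z_L,1],\qquad B_n(1)-B_n(z_L)\le\frac C{L^3},\qquad\frac{E(1)}{E(z_L)}\le1+\frac C{L^2}.\tag{A.1}$$

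Since $F^\infty$ increases, $L(1-\zeta_{L+1})\ge(L-1)(1-\zeta_L)$. Hence $\zeta_{L+1}-\zeta_L\le C/L^2$.

Our benchmark is the $N$-player intensity $K^0=\min\{K^\infty,N\}$, with the associated functions $E^0$, $F^0$ and $A^0$. Given an equilibrium, put $T_1=0$ and, for $2\le L\le N$,

$$\delta_L=z_L-\zeta_L,\qquad x_L=F(z_L)-w_{(L)}(z_L),\qquad T_L=\sum_{l=2}^L\frac{\delta_l}{l(l-1)}.$$

By (5) and (6), the loss relative to the benchmark is

$$\Lambda:=E^0(1)[A^0(1)-A(1)]=\sum_{L=2}^N\frac1{L(L-1)}\int_{\zeta_L}^{z_L}g,\qquad g=\frac{\mu E^0A}{z}.\tag{A.2}$$

**Lemma A.1** *In every equilibrium, $\delta_L\ge0$ and*

$$L\delta_L=(x_L+e_L)(1+O(L^{-2}))\quad\text{with}\quad0\le e_L\le CT_{L-1}.\tag{A.3}$$

*Moreover, $cT_N\le\Lambda\le CT_N$, and*

$$\sum_{l=2}^L\gamma_lx_l\le T_L\le C\sum_{l=2}^L\gamma_lx_l.\tag{A.4}$$

PROOF: Suppose that $L$ is the first index with $z_L<\zeta_L$. Then $K\le K^0$ up to $z_L$. So $w_{(L)}(z_L)\le F(z_L)\le F^0(z_L)<(L-1)(1-z_L)$, a contradiction. Thus $\delta_L\ge0$. The bounds on $\Lambda$ follow because $c\le g\le C$ on $[\zeta_2,1]$.

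Subtracting the equations that define $z_L$ and $\zeta_L$ gives

$$(L-1)\delta_L+F(z_L)-F(\zeta_L)=x_L+e_L,\qquad e_L=F^0(\zeta_L)-F(\zeta_L).$$

The bounds on $e_L$ follow from (5) and (6). Above $\zeta_L$ all stakes are at least $cL$, so $K\ge cL$ by (3). By (2), $\max\{0,1-C/L\}\le F'\le1$ on $[\zeta_L,z_L]$. This proves (A.3). It also gives

$$\gamma_Lx_L\le T_L-T_{L-1}\le2\gamma_L(x_L+CT_{L-1}).$$

As $\sum_L\gamma_L<\infty$, iteration yields (A.4). ■

**Lemma A.2** *The scapegoat equilibrium has the following properties.*

*(i) If $L(L+1)/2\le N$, then $z_L=\zeta_L$, and play below $z_L$ is that of the infinite group. If $L(L+1)/2\le j\le N$, then $B_j(z_L)=0$.*

*(ii) For $2\le L<j\le N$, we have $B_j(z_{L+1})-B_j(z_L)\le CL^{-3}B_{j-L}(z_{L+1})$.*

*(iii) $B_j(z_L)\le Cj^{-4}$ for $L\le j/8$, and $B_j(1)\le Cj^{-3}$.*

*(iv) $T_L\le CN^{-5}$ for $L<N/10$, and $T_N\le CN^{-3}$.*

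PROOF: (i) We show by induction that if $L(L+1)/2\le N$, then $z_L=\zeta_L$, nobody is eager below $z_L$, and no player beyond $m=L(L-1)/2$ experiments there. This is trivial for $L=1$.

Suppose it holds for $L$, and that $(L+1)(L+2)/2\le N$. In stage $L$, as long as $F<L(1-z)$, nobody is eager and players $m+1,\dots,m+L$ are willing. So nobody beyond $m+L$ is called upon. When $F$ reaches $L(1-z)$, at least $L+1$ players still have the payoff $F$. This point is therefore $z_{L+1}$.

(ii) Recall that $w_1\le\dots\le w_N$. In stage $L$, player $j$ experiments only if he is eager, or if he is willing while $j-L$ is unwilling. In the first case, $w_{j-L}\le w_{N-L}\le L(1-z)\le F$. In the second, $w_{j-L}\le(L-1)(1-z)\le F$.

Hence one of the functions $F-L(1-z)$ and $F-(L-1)(1-z)$ lies between 0 and $B_{j-L}(z_{L+1})$. Both have slope at least $L-1$. So $j$ experiments on a set of length at most $2B_{j-L}(z_{L+1})/(L-1)$, and (A.1) gives the claim.

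(iii) Let $j\ge3$ and $L<j$. By (i), player $j$ experiments only in stages $l\ge\max\{2,c\sqrt j\}$. Summing (ii) over such $l<L$ gives

$$B_j(z_L)\le\frac Cj\,B_{j-L}(z_L).$$

For $L\le j/8$, apply this to $j$, $j-L$, $j-2L$ and $j-3L$ in turn. This gives the first bound. The second is trivial for $j<8$, and otherwise follows from (A.1) with $L=\lfloor j/8\rfloor$.

(iv) We have $x_L\le B_{N+1-L}(z_L)$. For $L<N/10$, this is zero if $L\le c\sqrt N$, and at most $CN^{-4}$ otherwise. These terms contribute $O(N^{-5})$ to (A.4). For $L\ge N/10$ we have $\gamma_L\le CN^{-3}$, while $\sum_Lx_L\le\sum_nB_n(1)\le C$. ■

By (i) and (A.1), player $j$'s burden in the scapegoat equilibrium tends to $d_j^\infty$. Letting $N\to\infty$ also shows that (ii) and (iii) hold for the infinite group.

### Proof of Proposition 5.1

In an egalitarian equilibrium $x_2\ge c/N$, so $\Lambda\ge c/N$ by Lemma A.1. In the scapegoat equilibrium $\Lambda\le CN^{-3}$. This proves the first inequality.

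For the second, take any equilibrium. Put $H_1=0$ and

$$H_L=\sum_{l=2}^L\frac{(z_l-\bar z_l)^+}{l(l-1)}.$$

By (5) and (6), $\bar A-A$ is at most $CH_{L-1}$ at $\bar z_L$, and at most $CH_N$ at $z=1$.

The nonnegative numbers $F-w_n$ sum to $N(F-A)\le C$. The $L$th smallest of them is at most this sum divided by $N+1-L$. Hence

$$A-w_{(L)}\le\frac{C(L-1)}{N(N+1-L)}.$$

If $z_L>\bar z_L$, then, as $w_{(L)}$ increases,

$$(L-1)(z_L-\bar z_L)=\bar A(\bar z_L)-w_{(L)}(z_L)\le\bar A(\bar z_L)-w_{(L)}(\bar z_L)\le CH_{L-1}+\frac{C(L-1)}{N(N+1-L)}.$$

In all cases, therefore,

$$H_L-H_{L-1}\le\frac{C}{L^3}H_{L-1}+\frac{C}{NL^2(N+1-L)}.$$

Since $\sum_{L=2}^NL^{-2}(N+1-L)^{-1}\le C/N$, iteration gives $H_N\le C/N^2$. ■

### Proof of Proposition 5.2

**Step 1: Expansion of the loss.** Consider equilibria with $T_N\le CN^{-3}$ and ordered burdens $d_1\ge\dots\ge d_N$. Since $\int_{z_1}^1|1/K-1/K^0|=T_N$, the functions $E$, $F$ and $A$ are uniformly within $O(N^{-3})$ of their benchmark counterparts. Hence

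$$\sum_jd_j=D_N+O(N^{-3}),\qquad D_N:=\frac1{E^0(1)}\int_{z_1}^1E^0\rho\ \longrightarrow\ \sum_jd_j^\infty.$$

Put $L_0=\lceil N/10\rceil$. On $[\zeta_{L_0},1]$ we have $K\ge cN$, $z=1+O(1/N)$, $A=f+O(1/N)$ and $A'=1+O(1/N)$. Thus

$$(\ln g)'=\frac{\mu}{K^0z}+\frac{A'}A-\frac1z=\kappa+O(1/N)$$

on this interval. Also, $g(\zeta_N)=g_N+O(N^{-3})$, where $g_N=\mu E^0(\zeta_N)A^0(\zeta_N)/\zeta_N$ lies in $[c,C]$ and does not depend on the equilibrium.

Let $L\ge L_0$ and $j=N+1-L$, so that $j\le J:=N+1-L_0$. By (4) and (A.1), $d_j-CL^{-3}\le x_L\le d_j(1+CL^{-2})$. By (A.3),

$$L\delta_L=d_j(1+O(N^{-2}))+O(N^{-3}).$$

Thus $\delta_L=d_j/N+O(j/N^2)$. Since also $\zeta_N-\zeta_L=O(j/N^2)$, the mean of $g$ over $[\zeta_L,z_L]$ is

$$g_N\left(1+\frac{\kappa d_j}{2N}+O(j/N^2)\right).$$

The $L$th term of (A.2) is $\gamma_LL\delta_L$ times this mean. Moreover,

$$0\le\frac{\gamma_L}{\gamma_N}-1-\frac{3(j-1)}N\le\frac{Cj^2}{N^2}.$$

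So that term equals $g_N\gamma_Nd_j(1+\theta_j/N)+O(N^{-6})$, where

$$-\frac{Cj}N\le\theta_j-3(j-1)-\frac{\kappa d_j}2\le\frac{Cj^2}N.\tag{A.5}$$

Define $Q=N[\Lambda/(g_N\gamma_N)-D_N]$. This is a decreasing affine function of $A(1)$. Its coefficients do not depend on the equilibrium, and its slope is of exact order $N^4$. Summing over $L$ gives

$$Q=Q_0+\sum_{j\le J}\theta_jd_j-N\sum_{j>J}d_j+O(1/N),\qquad0\le Q_0\le CN^4T_{L_0-1},\tag{A.6}$$

where $Q_0$ collects the terms with $L<L_0$.

For the scapegoat equilibrium, Lemma A.2 shows that $Q_0$ and $N\sum_{j>J}d_j$ are $O(1/N)$, and that $|\theta_j|d_j\le Cj^{-2}$. By dominated convergence, its $Q$ tends to $G(d^\infty)$, with $G$ as in (8).

**Step 2: Limit points of nearly best equilibria.** Take a sequence of equilibria within $o(N^{-4})$ of the best. Comparison with the scapegoat equilibrium gives $T_N\le CN^{-3}$ for large $N$, and $\limsup Q\le G(d^\infty)$.

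For large $N$, (A.5) gives $\theta_j\ge j$ for $j\ge2$, and $\theta_j\ge N$ for $j>N/2$. There are more indices in $]N/2,J]$ than above $J$, and the $d_j$ decrease. So (A.6) implies

$$Q\ge\sum_{j\le N/2}\theta_jd_j-O(1/N).$$

Hence $\sum_{j\le N/2}jd_j\le C$, and by monotonicity $\sum_{j\le N}jd_j\le C$. The burden sequences are therefore relatively compact in $\ell^1$. Let $\hat d$ be the limit along a subsequence. Then $\sum_j\hat d_j=\sum_jd_j^\infty$ and, by Fatou's lemma along that subsequence,

$$G(\hat d)\le\liminf Q\le G(d^\infty).\tag{A.7}$$

**Step 3: No limit is more concentrated than $d^\infty$.** We claim that

$$\sum_{i\le j}\hat d_i\le\sum_{i\le j}d_i^\infty\qquad\text{for all }j.\tag{A.8}$$

We use a standard fact on weak majorisation (Marshall and Olkin, 1979, Chapter 3). Let $\Phi$ be symmetric, convex and nondecreasing on $\mathbb R_+^j$. If $b$ and $b'$ are decreasingly ordered, and $\sum_{i\le m}b_i\le\sum_{i\le m}b_i'$ for all $m\le j$, then $\Phi(b)\le\Phi(b')$.

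Fix $L<N$. By (3) and (4), player $n$ can experiment in stage $L$ only where

$$B_n\le Y:=E\,[F-(L-1)(1-z)].$$

In this stage, $Y'=E\,[L-(L-1)\rho/L]\ge1$. For $v\ge0$ and $b\in\mathbb R^j_+$, define

$$\alpha(v)=\int_{z_L}^{z_{L+1}}\frac{E\rho}L\,\mathbf 1\{Y\ge v\}\,dz,\qquad\Phi(b)=\sum_{i\le j}b_i+\max_{|I|\le L}\sum_{i\in I}\alpha(b_i),$$

where $I$ ranges over subsets of $\{1,\dots,j\}$. Take $j$ players with cumulative costs $b$ at $z_L$. At a state $z$ in stage $L$, at most $\min\{L,\#\{i:b_i\le Y(z)\}\}$ of them experiment. Their total cumulative cost at $z_{L+1}$ is therefore at most $\Phi(b)$.

Define $Y^\infty$, $\alpha^\infty$ and $\Phi^\infty$ in the same way for the infinite group. There, player $i$ becomes willing exactly when $Y^\infty$ reaches $B_i^\infty(\zeta_L)$, and stays willing for the rest of the stage. Players $1,\dots,j$ have priority over all others, so they attain the bound:

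$$\sum_{i\le j}B_i^\infty(\zeta_{L+1})=\Phi^\infty\big(B_1^\infty(\zeta_L),\dots,B_j^\infty(\zeta_L)\big).\tag{A.9}$$

We have $Y^\infty(\zeta_L)=0$. At $v=Y^\infty(z)$, the derivative of $\alpha^\infty$ is

$$-\frac{\rho(z)}{L^2-(L-1)\rho(z)},$$

and above $Y^\infty(\zeta_{L+1})$ it is zero. It thus lies in $[-1,0]$ and is nondecreasing in $v$. Hence $\Phi^\infty$ is symmetric, convex and nondecreasing.

Since $T_N\to0$, each fixed threshold $z_l$ tends to $\zeta_l$, and $E$ and $F$ converge uniformly to $E^\infty$ and $F^\infty$. As $Y'\ge1$, it follows that $\Phi\to\Phi^\infty$ uniformly.

Let $S_j(z)$ be the sum of the $j$ largest $B_n(z)$. We show by induction on $L$ that

$$\limsup_N S_j(z_L)\le\sum_{i\le j}B_i^\infty(\zeta_L)\qquad\text{for all }j.$$

For $L=1$, both sides vanish. For the inductive step, take the $j$ players with the largest cumulative costs at $z_{L+1}$, and let $b$ be any limit point of their ordered cumulative costs at $z_L$. By hypothesis, the partial sums of $b$ are at most those of $(B_i^\infty(\zeta_L))_{i\le j}$. So $\Phi^\infty(b)$ is at most the quantity in (A.9), as required.

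Finally, $S_j(1)\le S_j(z_L)+Cj/L^3$ by (A.1). Letting first $N$ and then $L$ tend to infinity proves (A.8).

**Step 4: Parts (a) and (b).** Put $\Delta_j=\sum_{i\le j}(d_i^\infty-\hat d_i)$, which is nonnegative by (A.8). Both sequences have the same sum and finite first moments, so $j\Delta_j\to0$. With $\pi_j=3(j-1)+\kappa(\hat d_j+d_j^\infty)/2$, summation by parts gives

$$G(\hat d)-G(d^\infty)=\sum_j\pi_j(\hat d_j-d_j^\infty)=\sum_j(\pi_{j+1}-\pi_j)\Delta_j.$$

Payoffs are positive, so all limiting burdens lie in $[0,f]$. As $0<\kappa f<1$, we have $\pi_{j+1}-\pi_j>2$. Now (A.7) forces $\Delta_j=0$ for all $j$. Every limit point thus equals $d^\infty$, which proves (b).

Applied to a sequence of best equilibria, (A.7) now gives $Q\to G(d^\infty)$. The scapegoat equilibrium has the same limit by Step 1. This proves (a).

**Step 5: Part (c).** In the infinite group, player 1 runs the whole of stage 1. The first claim thus follows from Lemma 2.2, whose proof applies unchanged.

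In each stage $L\ge j\ge2$, player $j$ experiments unless he is unwilling. By Lemma A.2(iii), unwillingness requires $0\le F^\infty-(L-1)(1-z)\le Cj^{-3}$. This holds on a set of length at most $Cj^{-3}/L$. By (A.1),

$$B_j^\infty(1)-B_j^\infty(\zeta_j)=\int_{\zeta_j}^1\frac{E^\infty\rho}{K^\infty}\,dz+O(j^{-5}).$$

As $z\to1$, we have $\rho\sim\mu(1-z)$ and $K^\infty\sim f/(1-z)$. Also, $1-\zeta_j\sim f/j$. The integral is therefore asymptotic to $E^\infty(1)\mu f^2/(3j^3)$.

It remains to show that $B_j^\infty(\zeta_j)=o(j^{-3})$. Fix $\epsilon\in\,]0,\frac12[$. Stage $L$ costs a player at most $CL^{-4}$, so the stages with $(1-\epsilon)j\le L<j$ contribute at most $C\epsilon j^{-3}$. By Lemma A.2, the lower stages contribute at most

$$C(\epsilon j)^{-3}\sum_{L\ge c\sqrt j}L^{-3}\le C\epsilon^{-3}j^{-4}.$$

Since $\epsilon$ is arbitrary, the claim follows. ■
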